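# Singular derivatives in multiscale local polynomial transforms on random knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaling functions of a multiscale local polynomial transform of order $p$ are limits of repeated local fits of degree $p-1$. We determine the nature of their $p$th derivative, away from the boundary, when the knots at level $j$ are the first $n_j=2^j$ points of one uniform random sample. The kernel has compact support and a derivative of bounded variation. The bandwidths $h_j$ are such that $m_j=n_jh_j$ is nondecreasing, $m_{j+1}/m_j\to1$ and $\liminf m_j/\log n_j>1/2$. Almost surely, the $p$th derivative is a measure, controlled by a multiplicative cascade. It is singular if $\sum 1/m_j=\infty$, and it is a continuous function if $\sum 1/\sqrt{m_j}<\infty$. In between, it is a function that is unbounded on every interval where it does not vanish. Bandwidths proportional to $\log(n_j)/n_j$ fall in the singular case. Local linear scaling functions are then continuously differentiable, yet have zero curvature almost everywhere, however smooth the kernel.

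**Keywords:** local polynomial, multiscale, subdivision, random design, singular function, multiplicative cascade

## 1 Introduction

This paper asks what a Multiscale Local Polynomial Transform (MLPT) does to the first power of $x$ that it cannot reproduce. An MLPT of order $p$ [Jansen, 2013, Jansen and Amghar, 2017] moves from one resolution level to the next by a local polynomial fit of degree $p-1$. In the application to density estimation by Jansen [2023], the knots are random. The scaling functions are obtained there by continuing the fits on ever finer grids, a process called superresolution.

Polynomials of degree below $p$ pass through this process unchanged. At level $j$, the power $x^p$ picks up an error of order $h_j^p$, where $h_j$ is the bandwidth. This error depends on the nearby knots, so it varies on the scale $h_j$, which makes it just visible in the $p$th derivative. We show that the effects of successive levels multiply, and that their product governs the $p$th derivative of all scaling functions.

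Let the knots at level $j$ be the first $n_j=2^j$ points of a uniform sample, and let $h_j=h_0(\log n_j)^\beta/n_j$. Consider a compact subinterval of $(0,1)$ on which a scaling function $\varphi$ is not a polynomial of degree below $p$. For the usual continuous, compactly supported kernels, Theorem 1 gives the following, almost surely.

| Bandwidth | The derivative $\varphi^{(p)}$ is |
|---|---|
| $\beta=1$, $h_0>1/2$ | a nonzero singular measure without atoms |
| $1<\beta\le2$ | an unbounded function, in $L_a$ for all finite $a$ |
| $\beta>2$ | a continuous function |

The first row has the order of bandwidth proposed for uniformly distributed knots by Jansen and Amghar [2017]. For $p=2$, it says that all the bending of a scaling function takes place on a set of measure zero. On equidistant knots, the same kernel and bandwidths give a continuous second derivative (Proposition 1).

Two lines of earlier work are relevant. The first concerns the smoothness of local fits and of subdivision schemes. On equidistant knots with a fixed mask, Dyn et al. [2013] prove that least squares subdivision of degree one has $C^1$ limits. López-Ureña and Yáñez [2023] add kernel weights, and also study convergence in degrees two and three. Daubechies et al. [1999] treat interpolating schemes on deterministic irregular grids. On random knots, Tapiro-Moshe et al. [2026] analyse a single local fit with a logarithmic bandwidth, and bound the error in its derivatives of order below $p$. We are not aware of earlier results on the $p$th derivative of infinitely many such fits. Comparison with a simpler scheme is a standard tool when the differences are summable [Dyn and Levin, 1995]. In the first two rows of the table they are not.

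The second line concerns infinite products. Square summability separates absolute continuity from singularity for product measures [Kakutani, 1948] and for Riesz products. Absolute summability decides whether a lacunary series is bounded [Zygmund, 1959, Chapters V and VI]. Random products of independent positive weights are the cascades of Kahane and Peyrière [1976]. These results suggest the two thresholds, but they do not apply to the MLPT. Its weights are signed, its levels share their knots, and a single fit need not have $p$ derivatives. Moreover, for $\beta=1$ the fluctuations of the knots do not tend to zero uniformly in space.

**Section 2** gives the model and the results. **Section 3** reduces the refinement near one point to a recursion for two numbers. **Section 4** constructs the cascade and compares all limit functions with it. **Section 5** separates the regimes, and **Section 6** discusses the scope of the results. Three technical proofs are in the appendices.

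## 2 The Multiscale Local Polynomial Transform on sampled knots

### 2.1 Refinement up to superresolution

Fix the order $p\ge1$, denoted by $\widetilde p$ in Jansen [2023]. We make three assumptions.

**(A1)** The variables $X_1,X_2,\ldots$ are independent and uniform on $[0,1]$. The knots at level $j\ge1$ are $X_1,\ldots,X_{n_j}$, with $n_j=2^j$.

**(A2)** The kernel $K$ is Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. Its derivative has bounded variation.

**(A3)** The positive numbers $m_j=n_jh_j$ are nondecreasing, and $m_{j+1}/m_j\to1$. For some $\gamma\in(1/2,1]$ and all large $j$, we have $m_j\ge\gamma\log n_j$.

Assumption (A2) covers the cosine kernel of Jansen [2023], as well as the Epanechnikov, triangular and biweight kernels.

**Definition 1** *Let $\mathbf P_jf(x)$ be the value at $x$ of the polynomial $Q$ of degree below $p$ that minimises*
$$\sum_{i=1}^{n_j}K\left(\frac{X_i-x}{h_j}\right)\left[f(X_i)-Q(X_i)\right]^2. \tag{1}$$
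*Level $j$ is admissible if every $x\in[0,1]$ has at least $p$ knots at distance less than $h_j$. If all levels $j\ge L$ are admissible, a refinement sequence is given by $f_{j+1}=\mathbf P_jf_j$ for $j\ge L$, with arbitrary $f_L$.*

This is the iteration in Expression (15) of Jansen [2023]. For $j>L$, the function $f_j$ is Lipschitz. If $f_L$ is one at a single knot and zero at the other knots, the limit is a scaling function. Detail functions and reconstructions are limits of refinement sequences too.

The constant $1/2$ in (A3) cannot be lowered. The largest spacing of $n$ uniform points is almost surely $(1+o(1))\log(n)/n$ [Devroye, 1981]. Hence no sufficiently fine level is admissible if $\limsup m_j/\log n_j<1/2$.

### 2.2 The smoothness of the limit

Write $\sigma_j=m_j^{-1/2}$ and $\Sigma_k=\sum_{j=1}^k\sigma_j$. By (A3), $\Sigma_k=\mathcal O(\sqrt k)$ and $h_k=2^{-k+o(k)}$. We call a function *trivial* on an interval if it is a polynomial of degree below $p$ there.

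**Theorem 1** *Assume (A1)–(A3). With probability one, all sufficiently fine levels are admissible, and the following holds for all refinement sequences and all compact intervals $I\subset(0,1)$. The sequence converges uniformly on $I$ to a function $\varphi\in C^{p-1}(I)$, and $\varphi^{(p-1)}$ has bounded variation on $I$. Moreover:*

*(a) If $\sum 1/m_j=\infty$, then $\varphi^{(p-1)}$ has derivative zero almost everywhere.*

*(b) If $\sum1/m_j<\infty$ and $\sum1/\sqrt{m_j}=\infty$, then $\varphi^{(p-1)}$ is absolutely continuous and $\varphi^{(p)}\in L_a(I)$ for all finite $a$. Unless $\varphi$ is trivial on $I$, we have $\varphi^{(p)}\notin L_\infty(I)$.*

*(c) If $\sum1/\sqrt{m_j}<\infty$, then $\varphi\in C^p(I)$.*

The scaling functions at level $L$ add up to one and have supports of length $\mathcal O(h_L)$. Every interval therefore carries nontrivial scaling functions at all sufficiently fine levels.

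Let $\omega_I(h)$ be the modulus of continuity of $\varphi^{(p-1)}$ on $I$.

**Theorem 2** *Assume (A1)–(A3). There are positive constants $c,C,H$, depending only on $K,p,\gamma$, and a random probability measure $\mu$, with the following properties. With probability one, for every $\varphi$ and $I$ as in Theorem 1, there is a finite $A$ such that for all $k$,*
$$\omega_I(h_k)\le A\,h_k\exp(C\Sigma_k). \tag{2}$$
*Suppose in addition that $m_j\ge H\log n_j$ for all large $j$. Then $d\varphi^{(p-1)}=g\,d\mu$ on $I$ for a continuous function $g$. Unless $\varphi$ is trivial on $I$, we can also choose $A$ so that*
$$\omega_I(h_k)\ge A^{-1}h_k\exp(c\Sigma_k). \tag{3}$$

In particular, $\varphi^{(p-1)}$ is Hölder continuous of every order below one. For $h_j=h_0\log(n_j)/n_j$ with $h_0\ge H$, and nontrivial $\varphi$, the quantity $\log[\omega_I(h)/h]$ has exact order $\sqrt{\log(1/h)}$.

Cases (a) and (b) are caused by the randomness of the knots, as the following comparison shows.

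**Proposition 1** *Assume (A2) and (A3), and let the knots at level $j$ be the multiples of $2^{-j}$. Then every refinement sequence converges on $(0,1)$ to a function of class $C^p$.*

## 3 The refinement near one point

The letters $c$ and $C$ denote positive constants depending only on $K,p,\gamma$. The letter $A$ denotes a finite quantity that may also depend on the knots, the bandwidths, the refinement sequence and $I$. All three may change from line to line.

Put $\theta=2/3$. Fix a deterministic $j_0$ such that, for $j\ge j_0$, we have $m_j\ge\max(400,\gamma\log n_j)$, $h_j\le1/64$ and
$$\tfrac12\le h_{j+1}/h_j\le\theta,\qquad\text{so that}\qquad\sum_{i\ge j}h_i\le3h_j. \tag{4}$$
All levels below are at least $j_0$.

By (4), the restrictions of $f_j,f_{j+1},\ldots$ to $I$ depend only on $f_j$ and on the knots within distance $3h_j$ of $I$. For large $j$, we may therefore replace $f_j$ by a periodic Lipschitz function. From now on the knots are repeated with period one, and integrals of periodic functions are taken over one period.

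### 3.1 The fluctuations of the knots

Let $\nu_{j,x}$ be the measure with mass $1/m_j$ at $(X-x)/h_j$, for every knot $X$ at level $j$. Its expectation is Lebesgue measure. Define the local discrepancy
$$\varepsilon_j(x)=\sup\left\{\big|\nu_{j,x}(J)-|J|\big| : J\subset[-4,4]\text{ an interval}\right\}. \tag{5}$$
Define $\overline\varepsilon_j(x)$ in the same way with $[-16,16]$. Then $\varepsilon_j(y)\le\overline\varepsilon_j(x)$ whenever $|y-x|\le12h_j$. Put $q_j=\min(\overline\varepsilon_j^{\,2},\overline\varepsilon_j)$. With $\boldsymbol u=(1,u,\ldots,u^{p-1})^T$, the Gram matrix of (1) is
$$G_j(x)=\int K(u)\boldsymbol u\boldsymbol u^T\nu_{j,x}(du).$$

**Lemma 1** *Under (A1)–(A3):*

*(i) $E\exp[c\,m_jq_j(x)]\le C$ for all $j$ and $x$.*

*(ii) Almost surely, for all large $j$ and all $x$, we have $\varepsilon_j(x)\le C\sqrt{\log(n_j)/m_j}$, and the eigenvalues of $G_j(x)$ are at least $c$.*

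*(iii) Almost surely, $\sup_x\sum_{j=j_0}^k\varepsilon_j(x)\le C\Sigma_k+A$ for all $k$. If $\sum\sigma_j<\infty$, then $\sum\varepsilon_j(x)$ converges uniformly.*

**Proof.** This is proved in Appendix A. □

Part (ii) gives the admissibility condition for $x\in[h_j,1-h_j]$. The probability that $(0,h_j)$ or $(1-h_j,1)$ contains fewer than $p$ knots is $\mathcal O(e^{-m_j/2})$, which is summable. So almost surely all fine levels are admissible.

### 3.2 Comparison with a convolution

Let $G=\int K(u)\boldsymbol u\boldsymbol u^Tdu$, and let $\boldsymbol e$ be the first unit vector. The equivalent kernel [Fan and Gijbels, 1996] is $K^*(u)=K(u)\boldsymbol e^TG^{-1}\boldsymbol u$. Define
$$\mathbf C_jf(x)=\int K^*(u)f(x+h_ju)\,du,\qquad\mathbf D_j=\mathbf P_j-\mathbf C_j,\qquad\pi(x)=x^p/p!.$$
Both $\mathbf P_j$ and $\mathbf C_j$ reproduce polynomials of degree below $p$, and $\mathbf C_j\pi-\pi$ is constant. Repeated convolution produces a smooth kernel, as in the construction of the up-function [Rvachev, 1990].

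**Lemma 2** *For $k\ge j+p+4$, we have $\mathbf C_{k-1}\cdots\mathbf C_jf(x)=\int\phi_{j,k}(u)f(x+h_ju)du$. Here $\phi_{j,k}$ is supported in $[-3,3]$, has $C^{p+2}$ norm at most $C$, and converges in that norm as $k\to\infty$.*

**Proof.** The support follows from (4). The Fourier transform of $\phi_{j,k}$ is $\prod_{i=j}^{k-1}\widehat{K^*}(th_i/h_j)$. We have $|\widehat{K^*}(t)-1|\le C|t|$ and $|\widehat{K^*}(t)|\le C/(1+|t|)$. The first $p+4$ factors are thus together at most $C(1+|t|)^{-p-4}$ in modulus. A later factor exceeds one in modulus only if $|t|h_i/h_j\le C$. By (4), the product of such factors is bounded. The product converges pointwise, so Fourier inversion and dominated convergence complete the proof. □

Let $\mathbf T_j$ be the limiting operator, so that $\mathbf T_j=\mathbf T_{j+1}\mathbf C_j$. For a locally Lipschitz $f$ and a point $x$, define
$$w_j(f)=(\mathbf T_jf)^{(p)}(x),\qquad N_j(f)=h_j^{-p}\inf_{\deg Q<p}\ \operatorname*{ess\,sup}_{|y-x|\le4h_j}\Big(|(f-Q)(y)|+h_j|(f-Q)'(y)|\Big).$$
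The dependence on $x$ is suppressed. The number $w_j(f)$ replaces the $p$th derivative of $f$, which need not exist. We have $w_j(\pi)=1$, $N_j(\pi)\le C$ and $w_{j+1}(\mathbf C_jf)=w_j(f)$. By Lemma 2, $|(\mathbf T_jf)^{(p)}(y)|\le CN_j(f)$ for $|y-x|\le h_j$.

Call $(j,x)$ *regular* if $\varepsilon_j(x)\le C_1$ and the eigenvalues of $G_j(y)$ are at least $1/C_1$ for $|y-x|\le3h_j$. By Lemma 1(ii), we can fix $C_1$ so that almost surely all pairs with large $j$ are regular. For these $y$ we have $G_j(y)=G+\mathcal O(\varepsilon_j(x))$, by (22) in Appendix B. After enlarging $C_1$, any pair with sufficiently small $\varepsilon_j(x)$ is therefore regular as well.

**Lemma 3** *If $(j,x)$ is regular, then*
$$\operatorname*{ess\,sup}_{|y-x|\le3h_j}\Big(|\mathbf D_jf(y)|+h_j|(\mathbf D_jf)'(y)|\Big)\le Ch_j^p\,\varepsilon_j(x)N_j(f), \tag{6}$$
$$|w_{j+1}(\mathbf D_j\pi)-z_j(x)|\le C\varepsilon_j(x)^2,\qquad\text{where } z_j(x)=\int\kappa_j\,d\nu_{j,x}. \tag{7}$$
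*The functions $\kappa_j$ are deterministic and supported in $[-3,3]$, with $\int\kappa_j=0$, $\|\kappa_j\|_{C^2}\le C$ and $\|\kappa_j\|_2\ge c$. For every pair, regular or not, $|z_j(x)|\le C\varepsilon_j(x)$.*

**Proof.** This is proved in Appendix B. □

### 3.3 A recursion for two numbers

The convolutions preserve $w_j$. The next result says that they contract everything else.

**Proposition 2** *For every $x$ there are seminorms $r_j$ with $r_j(\pi)=0$ and $N_j(f-w_j(f)\pi)\le r_j(f)\le CN_j(f)$, such that for regular $(j,x)$,*
$$|w_{j+1}(\mathbf P_jf)-w_j(f)|\le C_0\,\varepsilon_j(x)\big[|w_j(f)|+r_j(f)\big], \tag{8}$$
$$r_{j+1}(\mathbf P_jf)\le\theta\,r_j(f)+C_0\,\varepsilon_j(x)\big[|w_j(f)|+r_j(f)\big]. \tag{9}$$
*The constant $C_0$ depends only on $K,p,\gamma$.*

**Proof.** Let $F=\mathbf C_{k-1}\cdots\mathbf C_jf$. We claim that $w_j(f)=0$ implies $N_k(F)\le C(h_k/h_j)N_j(f)$. For $k<j+p+4$, this follows from $N_{i+1}(\mathbf C_if)\le CN_i(f)$.

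For larger $k$, Lemma 2 gives $|F^{(p+1)}|\le CN_j(f)/h_j$ within distance $h_j$ of $x$, and $h_j\ge4h_k$. Hence
$$0=w_k(F)=\mathbf T_k(F^{(p)})(x)=F^{(p)}(x)+\mathcal O\big(N_j(f)h_k/h_j\big).$$
It follows that $|F^{(p)}|\le CN_j(f)h_k/h_j$ within distance $4h_k$ of $x$. Taylor's formula proves the claim.

Now define
$$r_j(f)=\sup_{k\ge j}\ \theta^{j-k}N_k\big(\mathbf C_{k-1}\cdots\mathbf C_j[f-w_j(f)\pi]\big).$$
The term $k=j$ and the claim give the two bounds on $r_j(f)$. In particular, $|w_j|+r_j$ and $N_j$ are equivalent up to constants. By construction, $r_{j+1}(\mathbf C_jf)\le\theta r_j(f)$. As $4h_{j+1}\le3h_j$, Expression (6) gives $N_{j+1}(\mathbf D_jf)\le C\varepsilon_j(x)N_j(f)$. Adding the contributions of $\mathbf C_j$ and $\mathbf D_j$ yields (8) and (9). □

## 4 The cascade

### 4.1 The construction of the measure

We would like to refine $\pi$ and obtain a positive $p$th derivative. Positivity may fail where the discrepancy is large, so at those places we use the convolution instead.

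Let $\delta\in(0,1)$ be a small constant, and put
$$B_j=\{x:\varepsilon_j(x)>\delta\},\qquad\chi_j(y)=\min\big\{1,(\operatorname{dist}(y,B_j)/h_j-3)_+\big\},\qquad\widetilde{\mathbf P}_j=\mathbf C_j+\chi_j\mathbf D_j.$$
If $B_j$ is empty, then $\chi_j=1$. For $x\in B_j$, the function $\chi_j$ vanishes within distance $3h_j$ of $x$. For $x\notin B_j$, the pair $(j,x)$ is regular, provided that $\delta$ is small enough. So $\widetilde{\mathbf P}_j$ is defined for every configuration of knots.

Let $\widetilde\varepsilon_j=\varepsilon_j\mathbf 1\{\varepsilon_j\le\delta\}$. Since $|\chi_j'|\le1/h_j$, the bound (6) holds for $\chi_j\mathbf D_j$ at every $x$, with $\widetilde\varepsilon_j$ in place of $\varepsilon_j$. The same is true of (8) and (9) for $\widetilde{\mathbf P}_j$, after enlarging $C_0$ independently of $\delta$. We require $C_0\delta\le0.01$.

Let $V_{j_0}=\pi$ and $V_{j+1}=\widetilde{\mathbf P}_jV_j$, and define
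$$v_j(x)=w_j(V_j),\qquad\rho_j(x)=r_j(V_j)/v_j(x).$$
Also fix a smooth probability density $\zeta$ supported in $[-1,1]$, and put $\zeta_{j,x}(y)=h_j^{-1}\zeta((y-x)/h_j)$.

**Proposition 3** *The functions $v_j$ are positive, continuous, periodic probability densities. They converge weakly to a probability measure $\mu$. At every $x$,*
$$|v_{j+1}/v_j-1|\le2C_0\widetilde\varepsilon_j\le0.02, \tag{10}$$
$$\rho_j\le3C_0\sum_{i=j_0}^{j-1}0.7^{\,j-1-i}\,\widetilde\varepsilon_i\le0.1, \tag{11}$$
$$|\log(v_{j+1}/v_j)-z_j|\le C\sum_{i=j_0}^j0.7^{\,j-i}q_i. \tag{12}$$
*If $B_j$ is empty, then $q_i$ can be replaced by $\varepsilon_i^2$ in (12). Finally, $\delta$ can be fixed so that, for all $k\ge j$,*
$$\left|\frac{\int\zeta_{j,x}v_k}{v_j(x)}-1\right|\le C\rho_j(x)+C\sum_{i\ge j}0.7^{\,i-j}\sup_{|y-x|\le h_j}\widetilde\varepsilon_i(y)\le\frac12. \tag{13}$$
*The same bound holds with $\int\zeta_{j,x}d\mu$ in the numerator.*

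**Proof.** We use an invariant cone, in the manner of Birkhoff [1957]. Write $w,r$ for $w_j(f),r_j(f)$, and $w',r'$ for the values at level $j+1$ after applying $\widetilde{\mathbf P}_j$. If $r\le w$, then (8) and (9) give $w'\ge0.98w$ and $r'\le(\theta+0.02)w\le w'$. Thus the inequality $r\le w$ passes from each level to the next.

It holds for $V_{j_0}$, which has $w=1$ and $r=0$. This proves positivity and (10). It also gives $\rho_{j+1}\le0.7\rho_j+3C_0\widetilde\varepsilon_j$, and hence (11).

The function $\chi_j\mathbf D_j\pi$ is periodic, because $\pi(\cdot+1)-\pi$ has degree below $p$. By induction, $V_j-\pi$ and $\mathbf T_jV_j-\pi$ are periodic. So $v_j-1$ is the derivative of a periodic function, and $\int v_j=1$.

For (12), let $\eta_j=w_{j+1}(\chi_j\mathbf D_j\pi)=\mathcal O(\widetilde\varepsilon_j)$. Applying (6) to $V_j-v_j(x)\pi$ gives
$$v_{j+1}/v_j=1+\eta_j+\mathcal O(\widetilde\varepsilon_j\rho_j),\qquad\text{so}\qquad\log(v_{j+1}/v_j)=\eta_j+\mathcal O(\widetilde\varepsilon_j^{\,2}+\rho_j^2).$$
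By (11) and the Cauchy–Schwarz inequality, $\rho_j^2\le C\sum_{i<j}0.7^{j-i}\widetilde\varepsilon_i^{\,2}$. Also $\widetilde\varepsilon_i^{\,2}\le\min(q_i,\varepsilon_i^2)$. If $\overline\varepsilon_j(x)\le\delta$, or if $B_j$ is empty, then $\chi_j=1$ within distance $3h_j$ of $x$, and (7) gives $|\eta_j-z_j|\le C\widetilde\varepsilon_j^{\,2}$. Otherwise, $|\eta_j-z_j|\le C\overline\varepsilon_j\le Cq_j/\delta$. This proves (12), once $\delta$ is fixed below.

Next, $v_{i+1}-v_i$ is the $p$th derivative of $\mathbf T_{i+1}(\chi_i\mathbf D_iV_i)$. At any point $y$, the latter function is at most $Ch_i^p\widetilde\varepsilon_i(y)v_i(y)$ in modulus. By (4) and (10), these bounds are uniformly summable. So the $v_j$ converge as distributions and, being probability densities, weakly.

For $|y-x|\le h_j$, we have $|v_j(y)-v_j(x)|\le CN_j(V_j-v_j(x)\pi)\le C\rho_j(x)v_j(x)$. Hence $v_i(y)\le C\,1.02^{i-j}v_j(x)$ for $i\ge j$. Integrating by parts $p$ times gives
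$$\left|\int\zeta_{j,x}(v_{i+1}-v_i)\right|\le C(1.02\,\theta^p)^{i-j}v_j(x)\sup_{|y-x|\le h_j}\widetilde\varepsilon_i(y).$$
Summation proves the first inequality in (13), with constants independent of $\delta$. Its right hand side is at most $C\delta$. We now fix $\delta$ so small that this is at most $1/2$. □

**Lemma 4** *Let $F_j$ be periodic and Lipschitz, and let $F_{k+1}=\widetilde{\mathbf P}_kF_k$ for $k\ge j$. Then, at every $x$,*
$$|w_k(F_k)|\le C\,N_j(F_j)\,v_k(x)/v_j(x). \tag{14}$$
*Moreover, the continuous functions $g_k=w_k(F_k)/v_k$ converge uniformly.*

**Proof.** Fix $x$ and let $\lambda=2[|w_j(F_j)|+r_j(F_j)]/v_j(x)$. By (11), both functions $\lambda V_j\pm F_j$ satisfy $r\le w$. Their refinements then have $w\ge0$ at all levels. So $|w_k(F_k)|\le\lambda v_k(x)$, which proves (14).

Put $s_k=r_k(F_k-g_k(x)V_k)/v_k(x)$. The function $F_k-g_k(x)V_k$ has $w_k=0$. Applying (8) and (9) to it gives
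$$|g_{k+1}-g_k|\le\frac{0.01}{0.98}s_k,\qquad s_{k+1}\le\frac{\theta+0.01}{0.98}s_k+0.1|g_{k+1}-g_k|\le0.7s_k.$$
As $s_j$ is bounded in $x$, the convergence is uniform. □

### 4.2 The limit of a refinement sequence

We return to $f_{j+1}=\mathbf P_jf_j$, started at a level $j_1$ from which on all pairs are regular. By (8) and (9), one step multiplies $|w_j|+r_j$ by at most $1+2C_0\varepsilon_j$. Lemma 1(iii) and (10) then give, uniformly in $x$,
$$N_k(f_k)+v_k+1/v_k\le A\exp(C\Sigma_k)=2^{o(k)}. \tag{15}$$

Put $\varphi_k=\mathbf T_kf_k$. Polynomial reproduction gives $|\varphi_k(x)-f_k(x)|\le Ch_k^pN_k(f_k)$. Since $\varphi_{k+1}-\varphi_k=\mathbf T_{k+1}\mathbf D_kf_k$, Expression (6) gives
$$|\varphi_{k+1}^{(d)}(x)-\varphi_k^{(d)}(x)|\le Ch_k^{p-d}\varepsilon_k(x)N_k(f_k),\qquad d=0,\ldots,p. \tag{16}$$
Therefore $\varphi_k$ converges in $C^{p-1}$ to a function $\varphi$, and $f_k\to\varphi$ uniformly.

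Summing (16) for $d=p-1$ gives $\|\varphi^{(p-1)}-\varphi_k^{(p-1)}\|_\infty\le Ah_k\exp(C\Sigma_k)$. Together with $\|\varphi_k^{(p)}\|_\infty\le A\exp(C\Sigma_k)$, this proves (2). If $\sum\sigma_j<\infty$, then Lemma 1(iii) shows that (16) is uniformly summable for $d=p$ too. This proves Theorem 1(c).

**Proposition 4** *Almost surely, for every refinement sequence, $\varphi^{(p-1)}$ has bounded variation and $d\varphi^{(p-1)}$ is absolutely continuous with respect to $\mu$. If $B_j$ is empty for all large $j$, the density is continuous.*

**Proof.** The last statement follows from Lemma 4, because then $\widetilde{\mathbf P}_j=\mathbf P_j$ for large $j$, and $\varphi_k^{(p)}=g_kv_k$. In general,
$$f_k=\widetilde{\mathbf P}_{k-1}\cdots\widetilde{\mathbf P}_{j_1}f_{j_1}+\sum_{j=j_1}^{k-1}\widetilde{\mathbf P}_{k-1}\cdots\widetilde{\mathbf P}_{j+1}\big[(1-\chi_j)\mathbf D_jf_j\big].$$
The seminorm $N_{j+1}$ of the bracket vanishes for $x$ outside the closed set $B_j'=\{x:\operatorname{dist}(x,B_j)\le7h_j\}$. By (6), (14) and (15), there are numbers $a_j=2^{o(j)}$ such that
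$$|\varphi_k^{(p)}|\le\Big(A+\sum_{j=j_1}^{k-1}a_j\mathbf 1_{B_j'}\Big)v_k.$$

The set $B_j''=\{\overline\varepsilon_j>\delta\}$ contains all points within distance $h_j$ of $B_j'$. By Lemma 1(i), its expected measure in one period is at most $Ce^{-cm_j}$. Markov's inequality and the Borel–Cantelli lemma give $|B_j''|\le2^{-cj}$ for all large $j$, almost surely. For $k\ge j$, Expressions (13) and (15) now yield
$$\int_{B_j'}v_k\le\int_{B_j''}\left(\int\zeta_{j,x}v_k\right)dx\le\frac32\int_{B_j''}v_j\le2^{-cj+o(j)}. \tag{17}$$
The same bound holds for $\mu(B_j')$. Thus $\Lambda=A+\sum_ja_j\mathbf 1_{B_j'}$ is integrable with respect to $\mu$.

For a smooth periodic function $\xi$,
$$\left|\int\xi'\varphi^{(p-1)}\right|=\lim_k\left|\int\xi\,\varphi_k^{(p)}\right|\le\int|\xi|\Lambda\,d\mu.$$
Here we applied weak convergence to each upper semicontinuous function $|\xi|\mathbf 1_{B_j'}$, and used (17) to dominate the sum over $j$. Hence $d\varphi^{(p-1)}$ is a finite measure whose total variation is dominated by $\Lambda\,d\mu$. □

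## 5 The three regimes

By (12), the leading part of $\log v_k$ is the sum of the $z_j$. These terms are dependent, but they can be regrouped by knot.

Regard $\psi_j(y)=m_j^{-1}\kappa_j(y/h_j)$ as a function on the circle, so that $z_j(x)=\sum_{i\le n_j}\psi_j(X_i-x)$. For $s\le l\le\infty$, let $S_{s,l}=\sum_{s\le j<l}\psi_j$. Lemma 3 and (4) give
$$\|\psi_s\|_2\ge c\,h_s^{1/2}/m_s,\qquad\|S_{s,l}\|_a\le C\,h_s^{1/a}/m_s\quad(a=2,4). \tag{18}$$
For fixed $x$ and $k<l<\infty$,
$$Z_{k,l}=\sum_{j=k}^{l-1}z_j(x)=\sum_{i\le n_k}S_{k,l}(X_i-x)+\sum_{s=k+1}^{l-1}\ \sum_{n_{s-1}<i\le n_s}S_{s,l}(X_i-x) \tag{19}$$
is a sum of independent centred variables. Its variance is within a factor two of $\sum_{s=k}^{l-1}n_s\|S_{s,l}\|_2^2$. Using (18), and $\psi_s=S_{s,l}-S_{s+1,l}$ for the lower bound, we obtain
$$c\sum_{s=k}^{l-1}\frac1{m_s}\le\operatorname{var}(Z_{k,l})\le C\sum_{s=k}^{l-1}\frac1{m_s}. \tag{20}$$
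The fourth moments of the terms in (19) add up to at most $C\sum_{s=k}^{l-1}m_s^{-3}$.

### 5.1 The singular case

Assume $\sum1/m_j=\infty$. We consider blocks of levels with a small total variance $\tau$. On such a block the linear term has size $\sqrt\tau$, so the remainder, of size $\tau$, cannot cancel it.

Fix $x$ and $\tau\in(0,1)$. For each $k$, let $l=l(k)$ be the first level with $\sum_{s=k}^{l-1}1/m_s\ge\tau$. These sums tend to $\tau$ as $k\to\infty$. By (20) and the bound on the fourth moments, Lyapunov's central limit theorem applies to $Z_{k,l}$. It gives
$$\limsup_kP\big(|Z_{k,l}|\le2\tau^{3/4}\big)\le C\tau^{1/4}.$$

By Lemma 1(i) and (4), $Eq_i\le C/m_i\le C(4/3)^{j-i}/m_j$ for $i\le j$. Since $0.7\cdot4/3<1$, Expression (12) gives $E|\log(v_l/v_k)-Z_{k,l}|\le C\tau$ for large $k$. By Markov's inequality,
$$\limsup_kP\big(|\log(v_l(x)/v_k(x))|\le\tau^{3/4}\big)\le C\tau^{1/4}.$$
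If $v_k(x)$ has a finite positive limit, the event in this display occurs for all large $k$. By Fatou's lemma, such a limit exists with probability at most $C\tau^{1/4}$. As $\tau$ is arbitrary, this probability is zero.

For fixed $t\ge0$, the supremum of $\varepsilon_{j+t}(y)$ over $|y-x|\le h_j$ is bounded by the maximum of $\overline\varepsilon_{j+t}$ at $2^t$ deterministic points. By Lemma 1(i) and the Borel–Cantelli lemma, it tends to zero almost surely as $j\to\infty$. Expressions (11) and (13), with dominated convergence in the sum, then show that
$$\frac1{v_j(x)}\int\zeta_{j,x}\,d\mu\to1\qquad\text{almost surely.}$$

By Fubini's theorem, almost surely the averages $\int\zeta_{j,x}d\mu$ fail to have a finite positive limit at almost every $x$. By Lebesgue's differentiation theorem, they converge almost everywhere to the density of the absolutely continuous part of $\mu$. That density must be zero, so $\mu$ is singular. Proposition 4 now proves Theorem 1(a). □

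### 5.2 Absolute continuity

Assume $\sum1/m_j<\infty$. Fix $a>1$ and put $\tau=\sum_{j\ge k}1/m_j$. We take $k$ so large that $a\tau$ is below a sufficiently small constant. For $l>k$, Expressions (10) and (12) give
$$\log v_l\le Z_{k,l}+C\sum_{j\ge k}q_j+b_k.$$
Here $b_k$ is deterministic, because $q_i\le n_i+32$.

The terms in (19) are bounded by $C\tau$. From $e^t\le1+t+t^2$ for $|t|\le1$, and from (20), we get $E\exp(2aZ_{k,l})\le\exp(Ca^2\tau)$. Convexity with the weights $1/(\tau m_j)$, followed by Lemma 1(i), gives
$$E\exp\Big(2aC\sum_{j\ge k}q_j\Big)\le\sum_{j\ge k}\frac1{\tau m_j}E\exp(2aC\tau\,m_jq_j)\le C.$$
The Cauchy–Schwarz inequality shows that $\sup_lE\int v_l^a<\infty$. By Fatou's lemma, almost surely a subsequence of $(v_l)$ is bounded in $L_a$. So $\mu$ has a density in $L_a$. This holds simultaneously for all integers $a$.

Since $1/m_j$ is monotone and summable, $j/m_j\to0$. By Lemma 1(ii), the sets $B_j$ are eventually empty. Proposition 4 then gives the first assertion of Theorem 1(b). □

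### 5.3 Points of fast growth

At a fixed point, the sum of the $z_j$ has size $(\sum\sigma_j^2)^{1/2}$. At suitably chosen points it is as large as $\sum\sigma_j$.

**Lemma 5** *There is a constant $c_*>0$, depending only on $K,p,\gamma$, with the following property. If $\Sigma_k\to\infty$, then almost surely there is a dense set of points $x$ at which*
$$\liminf_{k\to\infty}\frac1{\Sigma_k}\sum_{j=j_0}^{k-1}z_j(x)\ge c_*.$$

**Proof.** This is proved in Appendix C. □

We now finish the proof of Theorem 2. Suppose that $m_j\ge H\log n_j$ for large $j$. Lemma 1(ii) gives $\sup_x\varepsilon_j(x)\le CH^{-1/2}$ for large $j$. For large $H$, the sets $B_j$ are therefore eventually empty. By Proposition 4, $d\varphi^{(p-1)}=g\,d\mu$ with $g$ continuous.

Let $\varphi$ be nontrivial on $I$. If $\Sigma_k$ is bounded, (3) follows from the subadditivity of $\omega_I$. Otherwise, choose a point $x$ from Lemma 5 in the interior of $I$, with $g(x)\ne0$. By Lemma 1(iii),
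$$\sum_{j=j_0}^k\varepsilon_j(x)^2\le CH^{-1/2}\Sigma_k+A.$$
Sum (12) in its version with $\varepsilon_i^2$. If $H$ is large enough, this gives $\log v_k(x)\ge c_*\Sigma_k/2$ for all large $k$. For such $k$, the continuity of $g$ and (13) yield
$$2\omega_I(h_k)\ge\tfrac12|g(x)|\,\mu([x-h_k,x+h_k])\ge c\,|g(x)|\,h_kv_k(x).$$
This proves (3), and with it Theorem 2.

In case (b) of Theorem 1, we have $m_j/\log n_j\to\infty$ and $\Sigma_k\to\infty$. So (3) applies and shows that $\varphi^{(p-1)}$ is not Lipschitz on $I$. This completes the proof of Theorem 1. □

### 5.4 Equidistant knots

For the knots of Proposition 1, we have $\varepsilon_j\le1/m_j$. Thus the conclusions of Lemma 1(ii) and (iii) hold, the sets $B_j$ are eventually empty, and the convergence argument of Section 4.2 applies. Proposition 3 and Lemma 4 are deterministic, so they apply as well.

Now $z_j(x)$ is a Riemann sum with mesh $1/m_j$ for the compactly supported $C^2$ function $\kappa_j$, whose integral is zero. Hence $|z_j|\le Cm_j^{-2}$. By (A3), $\sum m_j^{-2}<\infty$, so (12) shows that $\log v_k$ converges uniformly. By Lemma 4, $\varphi_k^{(p)}=g_kv_k$ converges uniformly. This proves Proposition 1. □

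## 6 Concluding discussion and outlook

On nested uniform samples, the bandwidth needed to define an MLPT is smaller than the bandwidth needed to give it $p$ derivatives. A local linear limit with bandwidths $h_0\log(n_j)/n_j$, $h_0>1/2$, has no square integrable weak second derivative on any interval where it bends. Any power of the logarithm above one repairs this. A continuous second derivative requires a power above two. Within (A2), no choice of kernel moves these thresholds.

The results concern the unweighted refinement in the interior of the interval, with new knots sampled independently. Finitely many coarse levels may be built in any other way, because $f_L$ is arbitrary. Repeated even-odd splitting of a growing uniform sample is a different model, in which the grid at a fixed level approaches an equidistant one. Theorem 1 and Proposition 1 together show that the rule for inserting knots affects the smoothness of the limit.

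We have not proved the lower bound (3) for logarithmic bandwidths with $1/2<h_0<H$, although the singularity and the upper bound (2) hold in that range. The sharp constant in the exponent is also left open, as are nonuniform densities of knots and the behaviour at the end points.

## References

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

I. Daubechies, I. Guskov, and W. Sweldens. Regularity of irregular subdivision. *Constructive Approximation*, 15:381–426, 1999.

L. Devroye. Laws of the iterated logarithm for order statistics of uniform spacings. *The Annals of Probability*, 9:860–867, 1981.

N. Dyn and D. Levin. Analysis of asymptotically equivalent binary subdivision schemes. *Journal of Mathematical Analysis and Applications*, 193:594–621, 1995.

N. Dyn, A. Heard, K. Hormann, and N. Sharon. Univariate subdivision schemes for noisy data. arXiv:1307.2990, 2013.

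J. Fan and I. Gijbels. *Local Polynomial Modelling and its Applications*. Chapman and Hall, 1996.

M. Jansen. Multiscale local polynomial smoothing in a lifted pyramid for non-equispaced data. *IEEE Transactions on Signal Processing*, 61:545–555, 2013.

M. Jansen. Density estimation using multiscale local polynomial transforms. Preprint, Université libre de Bruxelles, November 2023.

M. Jansen and M. Amghar. Multiscale local polynomial decompositions using bandwidths as scales. *Statistics and Computing*, 27:1383–1399, 2017.

J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 22:131–145, 1976.

S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224, 1948.

S. López-Ureña and D. F. Yáñez. Subdivision schemes based on weighted local polynomial regression. A new technique for the convergence analysis. arXiv:2309.03500, 2023.

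V. A. Rvachev. Compactly supported solutions of functional-differential equations and their applications. *Russian Mathematical Surveys*, 45(1):87–120, 1990.

S. Tapiro-Moshe, Y. Aizenbud, and B. Sober. Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782, 2026.

A. Zygmund. *Trigonometric Series*, second edition. Cambridge University Press, 1959.

## Appendices

### A Proof of Lemma 1

We begin with a standard comparison. Restrict $n$ uniform points to an arc of length $b\le1/2$. With respect to a Poisson process of intensity $n$ on that arc, a configuration of $l$ points has likelihood ratio
$$P\big(\mathrm{Poisson}(n-nb)=n-l\big)\big/P\big(\mathrm{Poisson}(n)=n\big).$$
By Stirling's formula, this is at most an absolute constant. Expectations of nonnegative functions can thus be bounded in the Poisson model, at the cost of a constant factor.

Consider a homogeneous Poisson process with mean total count $a$ on an interval. Let $\Delta$ be the supremum, over subintervals, of the absolute difference between count and mean. Then $\Delta$ is at most twice the maximum modulus of the compensated process. Doob's $L_2$ inequality gives, for $\lambda>0$,
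$$E\Delta^2\le16a,\qquad Ee^{\lambda\Delta}\le8\exp(2a\lambda^2e^{2\lambda}). \tag{21}$$

*Part (i).* Take $a=32m_j$ and $\lambda=c\min(t,1)$. Markov's inequality gives $P(\overline\varepsilon_j(x)>t)\le C\exp[-cm_j\min(t^2,t)]$. Integrating this tail bound proves (i).

*Part (ii).* By (i) and the Borel–Cantelli lemma, eventually $q_j\le C\log(n_j)/m_j$ at all multiples of $1/n_j$. Every point is within $1/n_j\le h_j$ of such a multiple, and $\log(n_j)/m_j\le2$. This proves the bound on $\varepsilon_j$.

For the Gram matrix, divide $[-1,1]$ into $M$ equal cells. Call a cell rich if its $\nu_{j,x}$ mass is at least $b$. If at most $2p+2$ cells are rich, then some union of $M-2p-2$ cells contains fewer than $t=Mbm_j$ knots. This count is binomial with mean $a=2m_j[1-(2p+2)/M]$. For $t<a$, Chernoff's bound on its probability is $e^{-a}(ea/t)^t$.

Since $2\gamma>1$, we can choose $M$ large and then $b$ small, so that this bound is at most $n_j^{-1-c}$. The number of unions is a constant. So almost surely, for large $j$, every multiple of $1/n_j$ has more than $2p+2$ rich cells. Among these we can select $p$ pairwise nonadjacent cells that do not touch $\pm1$.

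Passing to an arbitrary $x$ shifts the cells by at most $1/m_j$, which is eventually below $1/M$. On the shifted cells, $K\ge c$. By Lagrange interpolation, a polynomial of degree below $p$ with a unit coefficient vector has modulus at least $c$ throughout at least one of them. Hence the eigenvalues of $G_j(x)$ are at least $c$.

*Part (iii).* Fix $x$ and $k$, and let $W_s=[x-16h_s,x+16h_s]$. Cut $W_{j_0}$ into pieces. The pieces of index $s<k$ are the two components of $W_s\setminus W_{s+1}$, and the piece of index $k$ is $W_k$. Divide the knots into batches. Batch $j_0$ consists of the first $n_{j_0}$ knots, and batch $b>j_0$ consists of the $X_i$ with $n_{b-1}<i\le n_b$.

For $b\le s$, let $\Delta_{b,s}$ be the count discrepancy of batch $b$, defined like $\Delta$ and summed over the pieces of index $s$. An interval meets each piece in an interval, so $m_j\overline\varepsilon_j(x)\le\sum_{b\le j\le s}\Delta_{b,s}$. As $\sigma_j$ is nonincreasing,
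$$\sum_{j=j_0}^k\frac{\overline\varepsilon_j(x)}{\sigma_j}\le\sum_{j_0\le b\le s\le k}(s-b+1)\sigma_b\,\Delta_{b,s}.$$

Replace each batch $b$ on $W_b$ by a Poisson process. This costs a factor $C^k$ in total, and makes the contributions of all batches and pieces independent. With $t=s-b$, a contribution has coefficient $\lambda=(t+1)\sigma_b\le(t+1)/20$ and mean count $a\le32m_b\theta^t$. Because $\theta e^{1/5}<1$, the quantity $a\lambda^2e^{4\lambda}$ is bounded. By (21),
$$Ee^{\lambda\Delta}\le1+\lambda(E\Delta^2)^{1/2}(Ee^{2\lambda\Delta})^{1/2}\le1+C(t+1)\theta^{t/2}.$$
Multiplying these bounds gives $E\exp[\sum_{j=j_0}^k\overline\varepsilon_j(x)/\sigma_j]\le C^k$.

Apply Markov's inequality at the $2^k$ multiples of $1/n_k$, and then the Borel–Cantelli lemma. Almost surely, for all $k$,
$$\sup_x\sum_{j=j_0}^k\varepsilon_j(x)/\sigma_j\le Ck+A.$$
Summation by parts against the nonincreasing weights $\sigma_j$ proves the first assertion. If $\sum\sigma_j<\infty$, then $k\sigma_k\to0$, and the same summation gives
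$$\sup_x\sum_{j\ge k}\varepsilon_j(x)\le(Ck+A)\sigma_k+C\sum_{j>k}\sigma_j\to0.\qquad\square$$

### B Proof of Lemma 3

Translate and rescale so that $x=0$ and $h_j=1$. Write $\nu=\nu_{j,x}$ and $\varepsilon=\varepsilon_j(x)$. We use the following form of Koksma's inequality. If $F$ has bounded variation on $\mathbb R$ and vanishes outside $[-4,4]$, then
$$\left|\int F\,d\nu-\int F\,du\right|\le C\varepsilon\operatorname{Var}(F). \tag{22}$$
Indeed, on $[-4,4]$ the function $F$ is a difference of two monotone functions, whose superlevel sets are intervals.

Since $\mathbf D_j$ annihilates polynomials of degree below $p$, we may assume that $|f|+|f'|\le CN_j(f)$ on $[-4,4]$. Put $\boldsymbol k(u)=K(u)\boldsymbol u$, and
$$\boldsymbol b(y)=\int\boldsymbol k(u-y)f(u)\nu(du),\qquad\boldsymbol b_0(y)=\int\boldsymbol k(u-y)f(u)du.$$
For almost all $y$, their derivatives are obtained by replacing $\boldsymbol k$ with $-\boldsymbol k'$. By (A2), both $\boldsymbol k$ and $\boldsymbol k'$ have bounded variation. In the norm $\|F\|_\infty+\|F'\|_\infty$ on $[-3,3]$, Expression (22) therefore gives
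$$\boldsymbol b-\boldsymbol b_0=\mathcal O(\varepsilon N_j(f)),\qquad G_j-G=\mathcal O(\varepsilon).$$
At a regular pair, $G_j^{-1}$ is bounded in this norm, and $G_j^{-1}-G^{-1}=\mathcal O(\varepsilon)$. Now
$$\mathbf D_jf=\boldsymbol e^TG_j^{-1}\big[\boldsymbol b-G_jG^{-1}\boldsymbol b_0\big],\qquad\boldsymbol b-G_jG^{-1}\boldsymbol b_0=(\boldsymbol b-\boldsymbol b_0)-(G_j-G)G^{-1}\boldsymbol b_0.$$
This proves (6).

Let $R$ be the residual of $\pi$ after projection onto the polynomials of degree below $p$ in $L_2(K(u)du)$. For $f=\pi$, the bracket above equals $\int(\boldsymbol kR)(u-y)\nu(du)$. Replacing $G_j^{-1}$ by $G^{-1}$ gives
$$\mathbf D_j\pi(y)=\int(K^*R)(u-y)\nu(du)+\mathcal O(\varepsilon^2),\qquad|y|\le3.$$
In the present units, write $\mathbf T_{j+1}F(y)=\int\phi(u)F(y+u)du$. By Lemma 2 and (4), $\phi$ is supported in $[-2,2]$, has integral one and is bounded in $C^{p+2}$. Hence (7) holds with
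$$\kappa_j=(-1)^p\big[\phi*(K^*R)\big]^{(p)}.$$
The support, the zero integral and the $C^2$ bound follow from this formula. Then (22) gives $|z_j|\le C\varepsilon$.

Finally, $|\widehat\phi|\ge1/2$ on a neighbourhood of zero that does not depend on $j$. The function $K^*R$ is $K$ times a nonzero polynomial, so its Fourier transform is a nonzero entire function. Plancherel's identity gives $\|\kappa_j\|_2\ge c$. □

### C Proof of Lemma 5

We construct the point greedily. At a sparse set of levels, it moves to whichever of two positions the new knots favour.

Write $S_s=S_{s,\infty}$ and
$$Y_s(x)=\sum_{n_{s-1}<i\le n_s}S_s(X_i-x).$$
These processes on the circle are independent, centred and stationary. Lemma 3 gives $\|\psi_j(\cdot+u)-\psi_j\|_2\le Cm_j^{-1}h_j^{1/2}\min(1,|u|/h_j)$. Summing over $j\ge s$, and using (18), we find for deterministic $x$ and $u$ that
$$EY_s(x)^4\le C\sigma_s^4,\qquad E[Y_s(x+u)-Y_s(x)]^2\le C\sigma_s^2|u|/h_s. \tag{23}$$

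Since $\psi_s=S_s-S_{s+1}$, Expression (18) shows that at least one of any two consecutive levels satisfies $n_s\|S_s\|_2^2\ge c\sigma_s^2$. Let $\mathcal S$ be an infinite set of such levels, with successive differences $M$ or $M+1$. The constant $M$ is fixed below.

The functions $S_s$ and $S_s(\cdot-6h_s)$ have essentially disjoint supports. Thus $\Delta_s=Y_s(x+6h_s)-Y_s(x)$ has variance $n_s\|S_s\|_2^2$. For $s\in\mathcal S$, Hölder's inequality and (23) give
$$E\max\{Y_s(x),Y_s(x+6h_s)\}=\tfrac12E|\Delta_s|\ge\frac{(E\Delta_s^2)^{3/2}}{2(E\Delta_s^4)^{1/2}}\ge c\,\sigma_s. \tag{24}$$

Start from a rational point $x_{s_0}$ at a deterministic level $s_0>j_0$. Put $x_{s+1}=x_s+6h_s$ if $s\in\mathcal S$ and $Y_s(x_s+6h_s)>Y_s(x_s)$. Otherwise put $x_{s+1}=x_s$. The limit $x_\infty$ satisfies $|x_\infty-x_s|\le18h_s$.

Let $\mathcal B_s=(X_i-x_s)_{n_{s-1}<i\le n_s}$, taken modulo one. The point $x_s$ depends only on earlier batches. By rotation invariance, the $\mathcal B_s$ are therefore independent uniform samples. The step $x_{s+1}-x_s$ is a function of $\mathcal B_s$ with at most two values. Given the later $\mathcal B_t$, all differences $x_t-x_{s+1}$ with $s<t\le\infty$ are fixed. A second moment computed from batch $s$ at these random points is thus at most the sum of two second moments at deterministic points.

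With $U_s=Y_s(x_\infty)/\sigma_s$, Expression (23) now gives
$$EU_s^2\le C,\qquad E\big[U_s-Y_s(x_t)/\sigma_s\big]^2\le C\theta^{t-s}\quad(t>s). \tag{25}$$
For $s\notin\mathcal S$, the difference $x_\infty-x_s$ is independent of $\mathcal B_s$, so $EU_s=0$. For $s\in\mathcal S$, we have $x_{s+1}=x_{s+M}$. Then (24) and (25) give $EU_s\ge c-C\theta^{M/2}$. Fix $M$ so that this is at least $c/2$.

For $t>s$, the variable $U_t$ is a function of $\mathcal B_t,\mathcal B_{t+1},\ldots$, and hence independent of $Y_s(x_t)$. By (25), $|\operatorname{cov}(U_s,U_t)|\le C\theta^{(t-s)/2}$. It follows that $\sum_{s=s_0}^k(U_s-EU_s)=o(k)$ almost surely. Indeed, Chebyshev's inequality and the Borel–Cantelli lemma prove this along $k=n^2$. They also control the values in between, since $\sum_{n^2<s\le(n+1)^2}|U_s-EU_s|$ has second moment $\mathcal O(n^2)$.

Consequently $\sum_{s=s_0}^kU_s\ge c_*k-A$ for all $k$, with a constant $c_*>0$. Summation by parts gives
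$$\sum_{s=s_0}^{k-1}Y_s(x_\infty)\ge c_*\Sigma_k-A.$$

It remains to pass from the $Y_s$ to the $z_j$. Regrouping as in (19),
$$\sum_{j=s_0}^{k-1}z_j(x_\infty)=\sum_{i\le n_{s_0-1}}S_{s_0}(X_i-x_\infty)+\sum_{s=s_0}^{k-1}Y_s(x_\infty)-R_k,\qquad R_k=\sum_{i\le n_{k-1}}S_k(X_i-x_\infty).$$
The first sum on the right does not depend on $k$. It is almost surely finite, because $x_\infty$ is independent of the knots in it. Applying the second moment bound batch by batch,
$$(ER_k^2)^{1/2}\le C\sum_{s<k}n_s^{1/2}\|S_k\|_2\le C\sigma_k\le C\Sigma_k/k.$$
Hence $\sum_kE(R_k/\Sigma_k)^2<\infty$, and $R_k=o(\Sigma_k)$ almost surely.

The point $x_\infty$ therefore has the required property, and it lies within $18h_{s_0}$ of the starting point. Taking all rational starting points and all $s_0$ gives a dense set. □
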